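# Learning Mixtures of Mallows Models at Every Noise Level in Almost Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn a mixture of $k$ Mallows models over $n$ items when $k$ is part of the input. Published algorithms for general mixtures run in time $n^{\mathrm{poly}(k)}$, and at high noise the central rankings cannot be recovered from fewer than $n^{\Omega(\log k)}$ samples. We show that the distribution itself can be learned much faster. If all mixing weights are at least $w$, our algorithm reaches total variation distance $\epsilon$ in time $T^{O((\log\log T)^2)}$, where $T=n/(w\epsilon)$. The central rankings are arbitrary. The scaling parameters are unknown, may differ, and may be arbitrarily close to $1$. The main new ingredient is a positive semidefinite moment form of small effective rank, obtained by cutting each block of a ranking twice.

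## 1 Introduction

The Mallows model $\mathcal M(\phi,\pi)$ [1] gives a ranking $\sigma$ probability proportional to $\phi^{d_{\sf kt}(\sigma,\pi)}$. Here $d_{\sf kt}$ counts the pairs that two rankings order differently, and $\phi\in(0,1)$ is the noise level. A population with several types is described by a mixture $p=\sum_{i\le k}w_i\mathcal M(\phi_i,\pi_i)$.

Awasthi, Blum, Sheffet and Vijayaraghavan [2] learned two components in polynomial time. They asked whether time $\mathrm{poly}(n,k)$ is possible, even with smoothing or non-degeneracy assumptions. Liu and Moitra [3] handled every constant $k$, with an exponent polynomial in $k$. Mao and Wu [4] obtained sample complexity logarithmic in $n$ for constant $k$ and a known common $\phi$. De, O'Donnell and Servedio [5] reached time $n^{O(\log k)}$ for other kinds of noise on permutations.

**Informal Theorem.** *Every mixture of Mallows models with weights at least $w$ can be learned to total variation distance $\epsilon$ with $T^{O((\log\log T)^2)}$ samples and time, where $T=n/(w\epsilon)$. The constant in the exponent is absolute.*

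For weights $1/\mathrm{poly}(k)$ this answers the density estimation form of the question of [2] in the worst case, up to a doubly logarithmic exponent. We do not obtain a constant exponent. As in [2, 3, 4], the bound depends on the smallest weight. Our hypothesis can be sampled and evaluated, but it is not itself a Mallows mixture.

**Lower bound for parameter recovery.** No such theorem holds for the central rankings, as an example in the spirit of [3, 4] shows. Fix $m$ disjoint adjacent pairs of a ranking. Let one mixture be uniform over the $k=2^{m-1}$ centers that swap an even number of these pairs, and let another be uniform over those that swap an odd number. The unordered positions of the pairs have the same law under all these centers. Given them, the $m$ orders are independent bits. So the two mixtures, which share no center, are at distance $(\frac{1-\phi}{1+\phi})^m$. For $\phi=1-1/n$ this is $n^{-\Omega(\log k)}$.

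**Intuition and a first attempt.** Suppose we know a reference model close to a component. Their likelihood ratio is then close to a polynomial of logarithmic degree, and fitting all such polynomials takes time $n^{O(\log T)}$. For Gaussian mixtures one does better by finding the relevant polynomials as top eigenvectors of a moment matrix [6, 7]. That requires moments in which a coordinate is repeated.

The moments of [2] record which items are ranked on top, so no item is repeated. This is a real obstacle: mixtures of product distributions also have only multilinear moments, and they can encode sparse noisy parities.

**Overview of Techniques.** We split a ranking into blocks, each a small fraction of the typical displacement of an item. A first cut in each block, at a suitable random place, gives essentially independent bits. A second cut supplies the missing repeated moments. It is only approximately independent of the first, but a small padding of the diagonal absorbs the error (Lemma 6.1).

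The padding is affordable only on a limited number of items. A container argument reduces to that case (Section 5). We then use the moment form twice: first to improve the reference models step by step, and then to build a small linear space that contains the mixture.

Several tools are borrowed:

- recursive projection of moment tensors [6, 7];
- tests on adjacent pairs [3];
- discarding distant components [8];
- fingerprints, as in the container method [9];
- warm starts maintained across scales [10];
- random tensor contractions [11] and color coding [12];
- the pair filter of [13], combined with the theorem of [14].

**Organization.** Section 2 states properties of the model, which are proved in Section 4. Section 3 gives the algorithm, and Sections 5 to 9 analyze it.

## 2 Notations and Properties of the Mallows Model

Put $\beta=1-\phi$ and $L=\min(n,1/\beta)$. Item $a$ has rank $r_a$ in $\pi$ and position $u_a$ in the sample $\sigma$. The letters $c,C$ and the symbol $\lesssim$ refer to absolute constants, and $|\cdot|$ is the Euclidean norm. We use four basic facts.

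**(F1)** A sample can be drawn from the top down, taking the $j$-th remaining item of $\pi$ with probability proportional to $\phi^j$. Changing $\phi$ to $\phi'$ therefore moves the model by $O(n^3|\phi-\phi'|)$ in total variation. Given the sets of items in consecutive blocks of positions, the blocks are independent Mallows samples. The first $t$ items form the set $A$ with probability proportional to $\prod_{a\in A}\phi^{r_a}$. They are the first $t$ items of $\pi$ with probability at least $\prod_{j\ge1}(1-\phi^j)$.

**(F2)** An adjacent transposition of $\pi$ changes every probability by a factor in $[\phi,1/\phi]$. The joint law of the positions of at most three items depends only on their ranks. Changing those ranks by a total of $D$ changes this law by factors $\phi^{\pm O(D)}$, hence by $O(\beta D)$ in total variation.

**(F3)** $\Pr(|u_a-r_a|\ge s)\le2\phi^s$ for integers $s\ge1$ [15, Theorem 1.1], so this probability is $O(e^{-s/L})$. By symmetry, the same holds for the rank found at a given position.

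**(F4)** Let $\phi\ge1/2$. Take $j\le3$ distinct ranks and $j$ distinct positions, all within $O(L)$ of each other. These ranks go to these positions with probability $\gtrsim L^{-j}$. Indeed, by (F3) some nearby tuple of ranks does, and (F2) compares the two tuples.

**Lemma 2.1 (Concentration).** Let $F=\sum_Jg_J$, where $g_J$ depends on the positions of a set $J$ of at most three items. Suppose that each $g_J$ either has oscillation at most $c_J$, or has $|J|=1$ and $|g_J(u)-g_J(u')|\le c_J(1+|u-u'|/L)$. Put $v_a=\sum_{J\ni a}c_J$. If $\max_av_a$ is at most a small constant $c_0$, then $\mathbb Ee^{F-\mathbb EF}\le e^{C|v|^2}$. By scaling, $\Pr(|F-\mathbb EF|>s|v|)\le Ce^{-cs}$ for every $v$.

For a second ranking $\pi_0$ with ranks $r^0_a$, define
$$s_{ab}=\mathbf 1[r_b<r_a]-\mathbf 1[r^0_b<r^0_a],\qquad \theta_a=\beta\sum_bs_{ab}=\beta(r_a-r_a^0),\qquad \rho_a=\beta\sum_b|s_{ab}|.$$
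A pair is *inverted* if $s_{ab}\ne0$. Let $\psi(x)=\min(x^2,|x|)$ and $\operatorname{dist}_\phi(\pi,\pi_0)^2=\sum_a\psi(\theta_a)$. This is a metric, since $\sqrt\psi$ is subadditive.

**Lemma 2.2 (Inversions).** Suppose $\operatorname{dist}_\phi(\pi,\pi_0)\le R$.

(a) The numbers $\iota_a=\beta\sum_b|s_{ab}|\min(1,\beta|r_a-r_b|+\beta|r_a^0-r_b^0|)$ satisfy $\iota_a\le\rho_a$ and $\sum_a\iota_a\lesssim R^2$. There are $O(R^2/\beta^2)$ inverted pairs, and $\sum_a\psi(\rho_a)\lesssim R^2$.

(b) Let $L$ be large and $R\le L^{1/100}$. For each $a$, all but $L^{-1/4}/\beta$ items $b$ satisfy $s_{ab}=\mathbf 1[r_b<r_a]-\mathbf 1[r_b<r_a^0]$. The same holds with $r_b^0$ in place of $r_b$. In particular $\rho_a\le|\theta_a|+L^{-1/4}$.

**Blocks and cut vectors.** If $L$ exceeds a large constant, divide the positions into *long blocks*, of sizes between $L/200$ and $L/100$, separated by single positions. Otherwise make every position a block. A *cut* is a position $t<n$ at which a block ends.

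The *cut vector* $Y$ has entries $Y_{a,t}=\mathbf 1[u_a\le t]$. It records exactly which items lie in each block. Let $\mu(\phi',\pi)$ be its mean under $\mathcal M(\phi',\pi)$, with the blocks still defined by $\phi$. Write $p_t(r)$ for the probability, at parameter $\phi$, that rank $r$ lands in the first $t$ positions. These numbers are computable by dynamic programming.

**Lemma 2.3 (Cut vectors).** Let $n$ be large, and let $L'$ correspond to $\phi'$.

(a) If $L'\lesssim L$, then $Y$ is $O(1)$-subgaussian under $\mathcal M(\phi',\pi)$, and $|\mu(\phi',\pi)-\mu(\phi',\pi_0)|\lesssim\operatorname{dist}_{\phi'}(\pi,\pi_0)$.

(b) $\sum_t(p_t(r)-p_t(r'))^2\gtrsim\psi(\beta(r-r'))$, where the sum is over cuts within $O(L)$ of $[r,r']$.

(c) For all $\phi'$, we have $|\mu(\phi',\pi)-\mu(\phi,\pi_0)|^2\gtrsim\operatorname{dist}_\phi(\pi,\pi_0)^2+n\min(1,L|\phi-\phi'|)^2$.

## 3 Algorithm Overview

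**Theorem 3.1.** Let $p=\sum_iw_iP_i$, where $P_i=\mathcal M(\phi_i,\pi_i)$, $\phi_i\in(0,1)$ and $w_i\ge w$. Let $\Lambda=\log(n/(w\epsilon))$. Given $w$, $\epsilon$ and samples from $p$, Algorithm 1 runs in time $\exp(O(\Lambda\log^2\Lambda))$. With probability at least $0.99$ it outputs a distribution $\hat p$ with $d_{\sf TV}(p,\hat p)\le\epsilon$. Within the same time bound, $\hat p$ can be sampled and can be evaluated up to its normalizing constant.

**Conventions.** We may assume that $n$ and $\Lambda$ exceed any fixed constant and that $\Lambda$ is an even integer. We count arithmetic operations.

A quantity is *feasible* if it is at most $\exp(O(\Lambda\log^2\Lambda))$, and *negligible* if it is $\exp(-\Omega(\Lambda^3))$. We write *w.o.p.* for "except with negligible probability". Every polynomial that we integrate over a negligible event is bounded by $\exp(o(\Lambda^3))$, so such events do not affect our estimates.

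To *guess* means to try all possibilities. Each randomized step is given enough samples or repetitions that all steps succeed together.

Let $\hat\phi_i$ be $\phi_i$ rounded up to a multiple of $n^{-20}$, capped at $1-n^{-20}$. An *$R$-cover* is a list $\mathcal L$ of at most $3n^{20}/w$ models that contains, for each $i$, some $\mathcal M(\hat\phi_i,\pi_0)$ with $\operatorname{dist}_{\hat\phi_i}(\pi_i,\pi_0)\le R$. Put $R_0=\sqrt{C_0\Lambda}$ for a large constant $C_0$. Throughout, $R\ge R_0$.

> **Algorithm 1: Learn a mixture of Mallows models**
>
> 1. Pair the identity ranking with each multiple of $n^{-20}$ in $(0,1)$. This is an $R$-cover for $R=\max(n,R_0)$.
> 2. While $R>2R_0$, run Halve-Radius.
> 3. Run Build-Dictionary.
> 4. Fit the density by least squares (Section 9).

**The Halve-Radius procedure** examines each model of the cover and proposes better centers for the components near it.

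**Proposition 3.2.** From an $R$-cover with $2R_0\le R\le n$, one can compute an $(R/2)$-cover in feasible time.

**The Build-Dictionary procedure** finds functions whose span contains the mixture, without resolving the centers further.

**Proposition 3.3.** From a $2R_0$-cover one can construct, in feasible time, an explicit Mallows mixture $q$ and feasibly computable functions $F_j$ with the following properties. The norms $\|F_j\|_{L^2(q)}$ and $\|p/q\|_{L^4(q)}$ are feasible. Some linear combination of the $F_j$, with feasible coefficients, is within $\epsilon$ of $p/q$ in $L^2(q)$.

In Sections 5 to 8 we are given an $R$-cover and a *reference* $\mathcal M(\phi,\pi_0)$, which need not belong to the cover. The reference determines $\beta$, $L$ and the blocks. A *target* is a component with $|\phi_i-\phi|\le n^{-20}$ and $\operatorname{dist}_\phi(\pi_i,\pi_0)\le R$. The symbols $s,\theta,\rho,\iota$ compare its center with $\pi_0$.

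The notation $\tilde O$ hides factors $R^{O(1)}$. We use a large constant $A$ and, chosen after it, a small constant $\kappa$.

## 4 Properties of the Mallows Model

**Proof of Lemma 2.1.** Reveal $\sigma$ from the top, and let $M$ be the Doob martingale of $F$. At a given step, number the remaining items $j=0,\dots,m-1$ in the order of $\pi$. Item $j$ comes next with a probability $p_j$ satisfying $\beta\phi^j\le p_j\lesssim\max(\beta,1/m)e^{-\beta j}$.

Compare the conditional expectations of $F$ after the choices $j$ and $j'$. A term containing $j$ changes by $O(c_J(1+\beta j))$, by (F3), and likewise for $j'$. Any other term changes only if it contains an item between $j$ and $j'$, and then by $O(\beta c_J)$, by (F2). For an unbounded term, use that $|\mathbb Eg(u_a)-\mathbb Eg(u_b)|\le\beta\,\mathbb E|g(u_a)-g(u_b)|$ when $a,b$ have adjacent ranks.

The total change is thus $O(\Gamma_j+\Gamma_{j'})$, where
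$$\Gamma_j=(1+\beta j)v_j+\beta\sum_{i<j}v_i\le2c_0(1+\beta j).$$
Symmetrization and Cauchy–Schwarz give
$$\mathbb Ee^{2\Delta M}\le1+C\sum_jp_je^{\beta j/8}\Gamma_j^2\le1+C'V,\qquad V=\sum_j(p_j+\beta e^{-\beta j/2})v_j^2 .$$

Now consider $\Phi=\sum_jv_j^2(2-e^{-\beta j/2})$, summed over the remaining items. In each step it decreases by an amount between $0$ and $O(c_0^2)$. Item $j$ leaves with probability $p_j$ and moves up with probability at least $1-\phi^j$, so the expected decrease is $\gtrsim V$.

For a large constant $K$ and small $c_0$ we get $\mathbb Ee^{2K\Delta\Phi}\le1-cKV$. By Cauchy–Schwarz, $e^{M+K\Phi}$ is a supermartingale. Initially $\Phi\le2|v|^2$. ∎

**Proof of Lemma 2.2.** (a) Let $D_a=|r_a-r_a^0|$. An inverted pair has $|r_a-r_b|+|r_a^0-r_b^0|\le D_a+D_b$. Charge it to the item with the larger $D$. Item $a$ receives at most $4D_a$ pairs, each contributing $O(\beta\min(1,\beta D_a))$. This bounds $\sum_a\iota_a$.

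Each inverted pair contributes at least $\beta^2$ to that sum. Half of the partners of $a$ are at distance $\gtrsim\rho_a/\beta$ from it, so $\psi(\rho_a)\lesssim\iota_a$.

(b) Let $h=\lceil(R/\beta)^{2/3}\rceil$. At most $R^2/(\beta h)^2\le h$ items have $D_b>h$. Every other exception has $|r_b-r^0_a|\le h$. So there are $O(h)\le L^{-1/4}/\beta$ exceptions. The second form is symmetric. ∎

**Proof of Lemma 2.3.** If $a,b$ have ranks $r,r+1$, swapping them shows that
$$p_t(r)-p_t(r+1)=\beta\Pr(u_a\le t<u_b).\tag{1}$$

(a) Apply (1) at parameter $\phi'$. By (F3), its sum over all cuts is $O(\beta')$. So for an item displaced by $D$, the change in the mean has $\ell_1$ norm $O(\beta'D)$ and $\ell_\infty$ norm $O(\min(1,\beta'D))$. This proves the bound on the means.

Write $\langle v,Y\rangle=\sum_ag_a(u_a)$, and let $v_a$ be the row of $v$ for item $a$. Then $|g_a(u)-g_a(u')|\lesssim|v_a|(1+|u-u'|/L')^{1/2}$. Lemma 2.1 handles the items for which $|v_a|$ is below a small constant. There are $O(|v|^2)$ other items, and each satisfies $g_a-\mathbb Eg_a\le C|v_a|^2+c|u_a-r_a|/L'$ with $c$ small. Apply Lemma 2.1 to the sum of these last terms. Cauchy–Schwarz then gives $\mathbb Ee^{\langle v,Y-\mu\rangle}\le e^{C|v|^2}$.

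(b) For every $r$ there is a cut within $O(L)$ of $r$ at which the probability in (1) is $\gtrsim1$. This follows from (F4) when $L$ is large, and from (F1) with $t=r$ otherwise. Thus $O(1+|r-r'|/L)$ differences sum to $\gtrsim\beta|r-r'|$. Apply Cauchy–Schwarz.

(c) By (F1), the ratio $p_t(r)/(1-p_{t-1}(r))$ is proportional to $\phi^r$. Hence
$$\phi^B=\frac{p_t(r+B)\,(1-p_{t-1}(r))}{p_t(r)\,(1-p_{t-1}(r+B))}.$$
Take $B=\lfloor L/200\rfloor$ if $L$ is large and $B=1$ otherwise. There are $\gtrsim n$ pairs $(r,t)$ such that $t-1$ and $t$ are cuts and $t-B<r\le t$. For these the denominator is $\gtrsim1$, by (F4) or (F1).

The same identity holds for $\phi'$, and $|\phi^B-\phi'^B|\gtrsim\min(1,L|\phi-\phi'|)$. Therefore $|\mu(\phi',\pi)-\mu(\phi,\pi)|^2\gtrsim n\min(1,L|\phi-\phi'|)^2$.

Each $p_t$ is decreasing in the rank, so rearrangement gives $|\mu(\phi',\pi)-\mu(\phi,\pi)|\le|\mu(\phi',\pi)-\mu(\phi,\pi_0)|$. Part (b) and the triangle inequality finish the proof. ∎

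## 5 Isolating the Relevant Components and Items

For each component put
$$R_i^2=\operatorname{dist}_\phi(\pi_i,\pi_0)^2+n\min(1,L|\phi_i-\phi|)^2 .$$

**Lemma 5.1 (Filter).** If $R\le n^{1/10}$, there is a feasibly computable $\chi(Y)\in\{0,1\}$ with the following properties. Targets have $P_i(\chi=1)\ge1-e^{-R^2}$. Components with $R_i\ge CR$ have $P_i(\chi=1)\le e^{-c\min(n,R_i^2)}$. Both bounds persist if up to $R^2$ entries of $Y$ are first altered.

*Proof.* Set $\chi=1$ when two conditions hold.

The first is that $Y$ differs from the cut vector of $\pi_0$ in at most $C_1n$ entries. By Lemma 2.1, a target fails this with probability at most $e^{-n}$. Only $(CL)^n$ rankings pass it, and every ranking has $P_i$-probability at most $(C/L_i)^n$. So for a large constant $K$, components with $L_i>KL$ pass with probability at most $e^{-n}$.

For the second, let $\mu_0$ be the mean of $Y$ under the reference. Consider each model of the cover that has $L'\le2KL$ and whose mean $\mu'$ satisfies $|\mu'-\mu_0|\ge C_2R$. Require
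$$\langle\mu'-\mu_0,Y-\mu_0\rangle\le|\mu'-\mu_0|^2/2 .$$
By Lemma 2.3(a) and a union bound, targets pass with the stated probability.

Now let $L_i\le KL$ and $R_i\ge CR$. The cover has a model whose mean $\mu'$ is within $O(R)$ of the mean of $P_i$. By Lemma 2.3(c), $|\mu'-\mu_0|\gtrsim R_i$. So $P_i$ passes that test with probability at most $e^{-cR_i^2}$. Altering $R^2$ entries moves $Y$ by at most $R$, which affects only the constants. ∎

**Lemma 5.2 (Containers).** Let $K\ge1$, $M\ge2$ and $j=\lfloor\log_MK\rfloor+1$. Let $\mathcal F$ be a family of sets that is closed under taking subsets and has at most $KM^r$ members of each size $r\le j$. From its members of size at most $j$ one can compute $\mathrm{poly}(K,M)$ sets of size $O(jM^2)$ with the following property. If all subsets of $S^*$ of size at most $j$ belong to $\mathcal F$, then one of the computed sets contains $S^*$.

*Proof.* Let $N(S)$ count the members of size $j$ that contain $S$. For each $S\in\mathcal F$ with $|S|<j$, output
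$$S\cup\{a:N(S\cup\{a\})>N(S)/M^2\}.$$
This set has size $O(jM^2)$, because $\sum_{a\notin S}N(S\cup\{a\})\le jN(S)$.

Suppose no output contains $S^*$. Starting from $S=\emptyset$, we can then add $j$ elements of $S^*$, each of which divides $N(S)$ by at least $M^2$. This gives $1\le N(S)\le KM^{-j}<1$, a contradiction. ∎

We use this lemma as follows. Suppose we can estimate a statistic $T(S)$, and let $\tau_r$ be decreasing thresholds. Let $\mathcal F$ consist of the sets all of whose subsets $S$ have estimated value at least $\tau_{|S|}/2$. It can be enumerated level by level. It then suffices to show that $T(S)\ge\tau_{|S|}$ for $S\subseteq S^*$, and to count the sets with $T(S)\ge\tau_{|S|}/4$.

**Lemma 5.3.** In feasible time one can list $e^{O(\Lambda)}$ sets $W$ of size $(LR)^{O(1)}$ such that, for each target, one of them contains all items of all inverted pairs.

*Proof.* If $L=n$ or $R>n^{1/10}$, output $[n]$. So assume $\beta=1/L$ and $R\le n^{1/10}$.

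A *descent* is an inverted pair that is adjacent in the target's center $\pi$. Each inverted pair lies in a minimal interval of positions that $\pi$ and $\pi_0$ fill with the same items. This interval contains a descent, and it has length $O(R^2L^2)$ by Lemma 2.2(a). So it suffices to find containers for the descents. We treat descents at odd and at even ranks separately, so that the pairs are disjoint.

*The statistic.* Let $\phi_-=\max(0,\phi-n^{-1/4})$. For a pair $e$, let $h_e(\sigma)$ be $0$ if $e$ is not adjacent in $\sigma$. If it is adjacent, let $h_e$ be $-\phi_-$ when its order agrees with $\pi_0$ and $1$ otherwise. For a set $E$ of $r\le R^2/2$ disjoint pairs, put
$$T(E)=\mathbb E_p\Big[\chi\prod_{e\in E}h_e\Big],$$
where $\chi$ is evaluated after putting the pairs of $E$ in the order of $\pi_0$.

Components with $R_i\ge CR$ contribute at most $e^{-R^2}$ in absolute value. The others have $|\phi_i-\phi|\le n^{-1/4}$. For these, condition on the pairs being adjacent and on everything except their internal orders. The $h_e$ are then independent. If $\pi_i$ inverts $e$, the mean of $h_e$ is $\frac{1-\phi_-\phi_i}{1+\phi_i}\ge\beta/2$. Otherwise it is $\frac{\phi_i-\phi_-}{1+\phi_i}\in[0,2n^{-1/4}]$.

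*Lower bound.* Any $r$ disjoint pairs that are adjacent in $\pi$ are all adjacent in $\sigma$ with probability at least $(c/L)^r$. For $\phi_i<1/2$, apply the last part of (F1) successively on both sides of each pair.

For $\phi_i\ge1/2$, the gaps within the pairs sum to $O(Lr)$ with probability at least $1/2$. Move the second item of each pair next to the first. This changes $O(Lr)$ comparisons, and so changes the probability by a factor $e^{O(r)}$. The moved items change position by $O(Lr)$ in total, so the map is at most $(CL)^r$-to-one.

Thus a set of $r$ descents has $T(E)\ge\tau_r:=(w/2)(c/L^2)^r$, provided that $\tau_r\ge4e^{-R^2}$.

*Counting.* Suppose $T(E)\ge\tau_r/4$ and $\tau_r\ge8e^{-R^2}$. Then some component with $R_i<CR$ inverts all but $f$ pairs of $E$, where $(2n^{-1/4})^f\ge\tau_r/8$. Hence $n^{2f}\le(8/\tau_r)^{O(1)}$. That component has $O(R^2L^2)$ inverted pairs. So there are at most $(2/w)^{O(1)}(LR)^{O(r)}$ such sets $E$.

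Apply Lemma 5.2 with $K=(2/w)^{O(1)}$ and $M=(LR)^{O(1)}$. Here $j=O(\Lambda)$ and $\tau_j\ge e^{-O(\Lambda)}$, so all the provisos hold when $C_0$ is large. ∎

## 6 Moments from Two Cuts

Throughout this section $R\le L^\kappa$. Fix a set $W$ from Lemma 5.3 and put $\delta=L^{-1/10}$. Degrees are bounded by $d=O(\Lambda)$.

Components with $R_i>R^4$ pass the filter with negligible probability. Call the others *moderate*. They satisfy $\Delta:=L|\phi_i-\phi|\le R^4/\sqrt n$.

### 6.1 The statistics

Condition on a moderate component $i$ and on $Y$. Consider a long block of size $B$. If $a$ has rank $j$ within this block under $\pi_i$, put $x_a=\phi_i^{\,j-(B+1)/2}$. Define $x_a^0$ in the same way from the reference. Both lie in $[0.98,1.02]$.

Let $\nu_\phi$ be the law of a sum of independent bits with odds $\phi^{j-(B+1)/2}$, for $1\le j\le B$. Independently in each long block, the algorithm draws $N\sim\nu_\phi$. Let $y_a$ indicate that $a$ is among the first $N$ items of its block. Let $y_a'$ indicate that $a$ is not among the first $N+B'$, where $B'=\lfloor B/100\rfloor$. Put
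$$\zeta(l,N)=\phi_i^{-(B'-l-1)}\frac{1-\phi_i^{B'-l}}{1-\phi_i^{B-N-B'+l+1}},\qquad\alpha_i=1+\zeta(0,B/2)\big(1+\phi_i^{(B-1)/2}\big).$$
Let $\alpha$ be the value of $\alpha_i$ at $\phi_i=\phi$. Then $\alpha\in[1.02,1.06]$ and $|\alpha_i-\alpha|\lesssim\Delta$. Define
$$X_a=\frac{(1+x_a^0)^2}{x_a^0}\Big(\frac{x_a^0}{1+x_a^0}-y_a\Big),\qquad D_a=k_0+k_1(1-y_a)+k_2y_a',$$
where the bounded coefficients $k_0,k_1,k_2$ are determined by
$$k_0+\frac{k_1}{1+x}+\frac{k_2}{1+\alpha x}=\frac{10(x-x_a^0)^2}{(1+x)(1+\alpha x)}.\tag{2}$$
For items outside long blocks put $X_a=D_a=0$.

The *product law* makes the $y_a$ independent with odds $x_a$. Let $m_a$ be the mean of $X_a$ under it. Then
$$m_a=\frac{(x_a^0-x_a)(1+x_a^0)}{(1+x_a)x_a^0}=\log\frac{x_a^0}{x_a}+O\Big(\log^2\frac{x_a^0}{x_a}\Big).\tag{3}$$
Thus $|m_a|\lesssim\min(1,\rho_a)+\Delta$, and Lemma 2.2(a) gives $|m|\lesssim R_i$. The right side of (2) at $x=x_a$ lies between $2m_a^2$ and $3m_a^2$.

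Take formal variables $Z_a$. For disjoint $S,T$ define, and extend linearly,
$$\tilde{\mathbb E}\Big[\prod_{a\in S}Z_a\prod_{a\in T}Z_a^2\Big]=\prod_{a\in S}X_a\prod_{a\in T}(D_a+\delta).$$

**Lemma 6.1 (Positivity).** Given $i$ and $Y$, there are independent variables $\bar Z_a$ with means $m_a$ and variances $v_a\in[\delta/2,\,2\delta+2m_a^2]$ such that every multilinear $f$ of degree at most $d$ satisfies
$$\tfrac12\,\mathbb Ef(\bar Z)^2\le\mathbb E\big[\tilde{\mathbb E}f^2\mid i,Y\big]\le\tfrac32\,\mathbb Ef(\bar Z)^2 .$$

*Proof.* **The first cut.** By (F1), $y$ has density $\Gamma=\prod_{\rm blocks}\nu_\phi(N)/\nu_{\phi_i}(N)$ with respect to the product law. With $\vartheta=\log(1/\phi)$,
$$\frac{\nu_\phi(j)}{\nu_\phi(j-1)}=\frac{\sinh(\vartheta(B+1-j)/2)}{\sinh(\vartheta j/2)} .$$
So the increment of $\log(\nu_\phi/\nu_{\phi_i})$ is an odd function of $t=j-(B+1)/2$, which is analytic and $O(\Delta)$ on the disc $|t|\le B$. Summing its Taylor series gives
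$$\log\frac{\nu_\phi(N)}{\nu_{\phi_i}(N)}=\text{const}+\sum_{\ell\ge1}F_\ell(N),\qquad|F_\ell(N)|\lesssim\Delta B^{-\ell}(|N-B/2|+1)^{\ell+1},$$
where $F_\ell$ is a polynomial of degree at most $\ell+1$.

Since $(N-B/2)/\sqrt B$ is subgaussian, each factor of $\Gamma$ has mean $1$ and variance $O(\Delta^2)$. Hence $\mathbb E\Gamma^2\le e^{O(\Delta^2n/L)}\le2$. Events that are negligible under the product law are therefore negligible under the true law.

Let $\varrho_a$ count the items $b$ in the block of $a$ that precede $a$ in $\pi_i$ and have $y_b=0$. Let $\bar\varrho_a$ be its mean under the product law. Let $K_\ell$ be the sum of $F_\ell(N)$ over the blocks, centered conditionally on $|N-B/2|\le\Lambda^2\sqrt B$ in every block. By Hoeffding's inequality, the following event $\mathcal G$ holds w.o.p.:
$$|N-B/2|,\ |\varrho_a-\bar\varrho_a|\le\Lambda^2\sqrt B,\qquad|K_\ell|\le\tilde O(1)\,(C\Lambda^2/\sqrt L)^\ell\quad\text{for all }\ell .$$
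We have $\Gamma=\Gamma_0\exp\sum_\ell K_\ell$ for a constant $\Gamma_0$. Since $\mathbb E\Gamma=1$, both $\Gamma_0$ and the values of $\Gamma$ on $\mathcal G$ are $O(1)$.

**The second cut.** Let $e_j$ be the $j$-th elementary symmetric polynomial in $1,\phi_i,\dots,\phi_i^{B-N-1}$. The $q$-binomial theorem gives $e_{B'-l-1}/e_{B'-l}=\zeta(l,N)$. Let $J$ be a set of items of one block with $y_a=0$. Apply (F1), and divide the generating function of the $e_j$ by the factors belonging to $J$. This yields
$$\mathbb E\Big[\prod_{a\in J}y_a'\,\Big|\,y\Big]=\sum_{(j_a)_{a\in J}}\ \prod_{a\in J}(-\phi_i^{\varrho_a})^{j_a}\prod_{0\le l<\sum_aj_a}\zeta(l,N),\tag{4}$$
where $j_a\ge0$ and $\sum_aj_a\le B'$. On $\mathcal G$ each factor $\zeta$ is at most $1/30$. So restricting to $j_a\le\Lambda^4$ makes a negligible error. The function $\zeta$ is also analytic, nonzero and at most $1/30$ in modulus for complex $|l|,|N-B/2|\le B/1000$.

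Define $\bar D_a$ by replacing $y'_a$ in $D_a$ with
$$(1-y_a)\sum_{j\le\Lambda^4}\big(-\zeta(0,B/2)\,\phi_i^{\bar\varrho_a}\big)^j .$$
Comparing the sum $\bar\varrho_a$ with an integral gives $\phi_i^{\bar\varrho_a}=(1+\phi_i^{(B-1)/2})\frac{x_a}{1+x_a}+O(1/L)$. So the replacement has mean $1/(1+\alpha_ix_a)+O(1/L)$ under the product law. By (2), $v_a:=\mathbb E\bar D_a-m_a^2+\delta$ lies in the stated range.

**Mixed moments are small.** The functional $\tilde{\mathbb E}$ sends $(Z_a-m_a)^2-v_a$ to $G_a=D_a-\mathbb E\bar D_a-2m_a(X_a-m_a)$. For disjoint $S,T$ let
$$c(S,T)=\mathbb E\Big[\prod_{a\in S}(X_a-m_a)\prod_{a\in T}G_a\,\Big|\,i,Y\Big].$$
We claim that for fixed $T$ and $1\le s+|T|\le2d$,
$$\Big(\sum_{|S|=s}c(S,T)^2\Big)^{1/2}\le L^{-(s+|T|)/7}.\tag{5}$$

Put $H(y)=\Gamma\,\mathbb E[\prod_{a\in T}G_a\mid y]$, and expand it using the truncated form of (4). Introduce a complex parameter $\tau$ through the substitutions
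$$K_\ell\mapsto\tau^\ell K_\ell,\qquad\varrho_a\mapsto\bar\varrho_a+\tau(\varrho_a-\bar\varrho_a),\qquad\zeta(l,N)\mapsto\zeta\big(\tau l,\tfrac B2+\tau(N-\tfrac B2)\big).$$
Call the result $H_\tau=\sum_\ell\tau^\ell H^{(\ell)}$. On $\mathcal G$, the difference $H_1-H$ is negligible, and $|H_\tau|\le C^{|T|+1}$ for $|\tau|\le L^{1/3}$.

Each term of $H_\tau$ equals its value at $\tau=0$ times $\exp\sum_{\ell\ge1}\tau^\ell\Pi_\ell$. Here $\Pi_\ell$ is a fixed polynomial of degree at most $\ell+1\le2\ell$ in the variables $y_b$ and $j_a$, where absent indices $j_a$ are set to zero. So each monomial in the coefficient of $\tau^\ell$ of this exponential mentions at most $2\ell$ items.

If a monomial does not mention $a\in T$, the sums belonging to $a$ factor out and give $\bar D_a-\mathbb E\bar D_a-2m_a(X_a-m_a)$. This is a function of $y_a$ with mean zero. An unmentioned $a\in S$ also gives a factor of mean zero. Hence, when $2\ell<s+|T|$, the function $H^{(\ell)}$ is orthogonal under the product law to every $\prod_{a\in S}(X_a-m_a)$.

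Subtract these $H^{(\ell)}$ from $H$. They are bounded by $n^{O(d)}\Lambda^{O(d)}$ everywhere. By Cauchy's estimates on $\mathcal G$, what remains has $L^2$ norm at most $C^{|T|+1}L^{-(s+|T|)/6}$. Bessel's inequality gives (5).

**Conclusion.** Write $f=\sum_If_I\prod_{a\in I}(Z_a-m_a)/\sqrt{v_a}$, so that $\mathbb Ef(\bar Z)^2=\sum_If_I^2$. Then
$$\mathbb E[\tilde{\mathbb E}f^2\mid i,Y]=\sum_{I,I'}f_If_{I'}\sum_{T\subseteq I\cap I'}\frac{c(I\triangle I',T)}{\prod_{a\in I\triangle I'}\sqrt{v_a}\prod_{a\in T}v_a}.$$
The terms with $I=I'$ and $T=\emptyset$ give $\sum_If_I^2$.

For the others, fix $|I\setminus I'|$ and $|I'\setminus I|$, with sum $s$, and fix $t=|T|$. Apply Cauchy–Schwarz with (5) for fixed $I\cap I'$ and $T$. Then sum over the at most $d^t$ choices of $T$, and apply Cauchy–Schwarz over $I\cap I'$. The contribution is at most $(Cd\,\delta^{-1}L^{-1/7})^{s+t}\sum_If_I^2$. These contributions total less than $\frac12\sum_If_I^2$. ∎

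### 6.2 The moment form

Let $U\subseteq W$. For $a\in U$ let $\omega_a$ be a vector that depends only on $Y$, with at most $n$ coordinates and $|\omega_a|\le1$. Consider polynomials $f$ of degree at most $d$ in vector variables $(z_a)_{a\in U}$ that are affine in each $z_a$. Identify $f$ with its coefficient vector, so that $f(z)=\langle f,\Psi(z)\rangle$ for the vector $\Psi(z)$ of monomials.

Let $\lambda$ be at most a small constant, with $\lambda^2R^2=O(\Lambda)$. Define
$$Q(f)=\mathbb E_p\big[\chi\cdot\tilde{\mathbb E}f\big((\lambda Z_a\omega_a)_a\big)^2\big].$$
For a target, write $\mathbb E_*$ for expectation conditioned on that component and on $\chi=1$. Write $m\omega=(m_a\omega_a)_a$. By Lemma 6.1, every moderate component contributes a nonnegative amount to $Q$. So, up to a negligible error for unit $f$,
$$Q(f)\ge\tfrac w4\,\mathbb E_*f(\lambda\bar Z\omega)^2\ge\tfrac w4\,\mathbb E_*f(\lambda m\omega)^2.\tag{6}$$

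The form has few large eigenvalues. Fix an absolute constant $p_0\ge1$ with $|W|\delta^{p_0}\le1$. The second moment matrix of $(1,\lambda\bar Z_a\omega_a)$ has at most two nonzero eigenvalues, bounded by $1+C\lambda^2m_a^2$ and by $\lambda^2v_a$. The tensor product of these matrices therefore has Schatten $p_0$-norm at most $Ce^{C\lambda^2|m|^2}$. Lemmas 6.1 and 5.1 and the triangle inequality give
$$\|Q\|_{p_0}\le Ce^{C\lambda^2R^2}.\tag{7}$$

The bilinear form of $Q$ can be estimated from samples. For unit $f,g$, the natural estimator is
$$\chi\sum_T\prod_{a\in T}\lambda^2(D_a+\delta)\cdot[f_Tg_T](\lambda X).$$
Here $f_T$ is the derivative of $f((z_a\omega_a)_a)$ in the scalar variables of $T$, and the brackets denote the multilinear part. The coefficient norms of the brackets sum to at most $4^d$.

Under the product law, a multilinear polynomial in $\lambda X$ with coefficient norm $1$ has $L^2$ norm at most $e^{C\lambda^2|m|^2}$. Also $\Gamma=O(1)$ on $\mathcal G$. So the estimator has variance $e^{O(\Lambda)}$.

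**Lemma 6.2 (Compression).** Let $\epsilon_1\ge\Lambda^{-O(\Lambda)}$. In feasible time one can find an orthonormal basis of a space $V$ of dimension $(e^\Lambda/\epsilon_1)^{O(1)}$ such that, for every target, $\bar\Psi=\mathbb E_*\Psi(\lambda m\omega)$ is within $\epsilon_1$ of $V$. The basis polynomials are homogeneous. Each is given by a branching program of feasible width that reads the items in a fixed order.

*Proof.* Process the items of $U$ in order, keeping a space $V_{t,r}$ of forms of degree $r$ in the first $t$ items. Start with the constants.

At step $t$, estimate $Q$ on $V_{t-1,r}\oplus(V_{t-1,r-1}\otimes z_t)$ to operator norm error $\tau$. Let $V_{t,r}$ be spanned by the eigenvectors with eigenvalue at least $2\tau$. By (7), $\dim V_{t,r}\le(e^{O(\Lambda)}/\tau)^{p_0}$. For one sample, the matrix of estimators is a tensor product of one small matrix per item. It can therefore be passed through the successive projections in feasible time. Let $V$ be the sum of the final spaces.

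The orthogonal complement of $V$ is the orthogonal sum of the discarded spaces, each multiplied by the monomials in later items. By (6), a discarded unit $f$ has $\mathbb E_*f(\lambda m\omega)^2\lesssim\tau/w$.

For random vectors $G,G'$ we have $\|\mathbb E\,G\otimes G'\|^2\le\|\mathbb EGG^\top\|_{\rm op}\,\mathbb E|G'|^2$. Moreover $|\Psi(\lambda m\omega)|^2\le e^{O(\Lambda)}$. So the squared distance from $\bar\Psi$ to $V$ is at most $n(d+1)e^{O(\Lambda)}\tau/w$. Choose $\tau=\epsilon_1^2e^{-C\Lambda}$. ∎

### 6.3 Large and small displacements

**Lemma 6.3.** Let $1/L\le\eta\le1/R$. In feasible time one can list $e^{O(\Lambda)}$ sets of size $\eta^{-O(1)}$ such that, for each target, one of them contains $S^*=\{a\in W:|\theta_a|\ge\eta\}$.

*Proof.* Take $U=W$, $\omega_a=1$ and $\lambda=1/R$. Let $T(S)=Q(\prod_{a\in S}z_a)$. By (7), at most $C\tau^{-p_0}$ sets have $T(S)\ge\tau$.

Let $a\in S^*$. By Lemmas 2.1 and 2.2(b), w.o.p. every long block $I$ satisfies
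$$\Big|\beta\sum_bs_{ab}\mathbf 1[u_b\in I]\Big|=\beta\sum_{r\text{ between }r^0_a\text{ and }r_a}\Pr(\text{rank }r\text{ lands in }I)+O(L^{-1/4}).$$
By (F4) and (F2), a rank at distance $D$ from $I$ lands in $I$ with probability $\gtrsim e^{-CD/L}$. So, by (3), if $a$ lies in a long block then
$$m_a^2+\delta/2\gtrsim\eta^2e^{-C|u_a-r_a|/L}.$$

By (F2) and (F3), $\Pr(u_a=t)\lesssim\min(1/L,e^{-|t-r_a|/L})$. So $a$ misses the long blocks with probability $O((\log L)/L)$. It follows that $\mathbb E_*\log(m_a^2+\delta/2)\ge2\log\eta-C$.

By (6) and Jensen's inequality, $T(S)\ge(w/8)(c\eta/R)^{2|S|}$ for all $S\subseteq S^*$ of size $O(\Lambda)$. Apply Lemma 5.2 with $K=(2/w)^{O(1)}$ and $M=\eta^{-O(1)}$. ∎

Call $U$ *$\eta$-light* for a target if $|\theta_a|\le\eta$ on $U$, where $L^{-1/4}\le\eta\le R^{-A}$. Then $\rho_a\le2\eta$ on $U$, by Lemma 2.2(b). For $1\le h\le1/\eta$ and a small constant $c_1$, define the vector $z(U,h)$ by
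$$z_a=c_1h^{-1/2}\Big(\theta_a,\ (\beta s_{ab})_{b\in U,\ 0<|r_a^0-r_b^0|<h}\Big).$$

**Lemma 6.4 (Linearization).** There are computable $\omega_a$ such that the following holds for every target for which $U$ is $\eta$-light. The vector $\Xi=m\omega-z(U,h)$ has $|\mathbb E\Xi|=\tilde O(\sqrt\eta)$. Two independent copies satisfy $|\langle\Xi,\Xi'\rangle|=\tilde O(\sqrt\eta)$ w.o.p.

*Proof.* Let $1_{ab}$ indicate that $a$ and $b$ share a long block. Take two items $b,b'$ whose reference ranks are within $2$ of $r_a^0$. Under the reference, put $t_1=\mathbb E1_{ab}$ and $t_2=\mathbb E1_{ab}1_{ab'}$. These can be estimated by simulation, and $t_1\ge t_1-t_2\gtrsim1$ by (F4). Set
$$\omega_a=c_1h^{-1/2}\Big(\frac1{t_1},\ \Big(\frac{1_{ab}-t_2/t_1}{t_1-t_2}\Big)_b\Big).$$

By (3), $m_a=m_a'+O(\rho_a^2+n^{-10})$, where $m'_a=\beta\sum_bs_{ab}1_{ab}$. So $|m-m'|=\tilde O(\eta)$ on $U$. By (F2), for the indices $b$ that occur in $z_a$,
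$$\mathbb Em'_a=t_1\theta_a+O(\iota_a+\eta\rho_a),\qquad\mathbb Em_a'1_{ab}=(t_1-t_2)\beta s_{ab}+t_2\theta_a+O(\iota_a+\eta\rho_a).$$
Since $\sum_{a\in U}\iota_a^2\lesssim\eta R^2$, the first claim follows.

Let $\xi=m'\omega-\mathbb E(m'\omega)$, so that $|\xi_a|\lesssim\rho_a$. Fix an independent copy $\xi'$. Then $\langle\xi,\xi'\rangle$ is a sum of functions of at most three positions. In the notation of Lemma 2.1, item $b$ has weight
$$v_b\lesssim\rho_b^2+\eta\rho_b+\eta\Big(\sum_a\xi'^{\,2}_{a,b}\Big)^{1/2}.$$
The three terms correspond to $b$ as the item $a$, as an index in $m'_a$, and as an index in $\omega_a$. Hence $|v|=\tilde O(\eta)$, and $|\langle\xi,\xi'\rangle|=\tilde O(\eta)$ w.o.p. Finally, $|\Xi-\xi|=\tilde O(\sqrt\eta)$ and $|\xi|=\tilde O(1)$. ∎

## 7 Retrieving Approximate Central Rankings

Fix a large constant $K$, and take $C_0$ large in terms of $K$.

**Lemma 7.1 (Few items).** Given a set $W'$ of $R^{O(1)}$ items, one can compute a list of vectors $\hat r$ in feasible time. For each target, one of them satisfies $\sum_{a\in W'}\psi(\beta(\hat r_a-r_a))\lesssim(R/K)^2$.

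*Proof.* Keep the $N=R^{O(1)}$ coordinates of $Y$ with $a\in W'$ and $|t-r_a^0|\lesssim R^2L$. By Lemma 2.3(b), it suffices to list the target's mean $\mu$ to accuracy $R/K$. We then choose, for each item, the rank within $R^2L$ of $r_a^0$ whose mean is nearest.

We use [14, Theorem 1.6]: if $G$ is a centered $O(1)$-subgaussian vector and $t$ is even, then $(Ct)^{t/2}|v|^t-\mathbb E\langle v,G\rangle^t$ is a sum of squares. A *pseudo-expectation* is a linear functional on forms of degree $t$ that is nonnegative on squares and sends $|v|^t$ to $1$. It is bounded by $1$ on monomials.

Draw $m=N^{O(t)}e^{O(\Lambda)}$ samples, and let $I$ index those that come from the target. Then $|I|\ge wm/2$. With $M=(C't)^{t/2}$, every pseudo-expectation gives average at most $M$ to $\langle v,Y_j-Y_l\rangle^t$ over $I\times I$. The same holds for $\langle v,Y_l-\mu\rangle^t$ over $I$.

Following [13], give each pair of samples weight $1$. Use semidefinite programming to look for a pseudo-expectation under which the weighted sum of the scores $\langle v,Y_j-Y_l\rangle^t$ exceeds $10Mm^2$. If there is one, multiply each weight by one minus the ratio of its score to the largest surviving score, and repeat. Each round removes a pair. The set $I\times I$ bears at most a fraction $|I|^2/(10m^2)$ of the loss, so it loses at most $|I|^2/10$ in total.

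Join the pairs whose final weight is at least $1/2$, and output the mean of each neighborhood. Call a sample *poor* if it has fewer than $\gamma|I|$ neighbors in $I$, where $\gamma=w/(16\sqrt N)$. By averaging, some sample has at least $|I|/2$ neighbors, of which at most $2\gamma m$ are poor. The poor neighbors move the mean by $O(1)$.

For every other neighbor $j$, write $Y_j-\mu=(Y_j-Y_l)+(Y_l-\mu)$ and average over its neighbors $l\in I$. Hölder's inequality bounds the error in each direction by $\sqrt t\,(N/w)^{O(1/t)}=\sqrt t\,e^{O(\Lambda/t)}$.

Take $t=\Lambda$ if $R\le\Lambda$, and $t=2\lceil C\Lambda/\log R\rceil$ otherwise. The error is at most $R/K$, and $N^{O(t)}\le\Lambda^{O(\Lambda)}$. ∎

**Lemma 7.2 (Light items).** Let $R\le L^\kappa$ and $U\subseteq W$. In feasible time one can compute a list of vectors with the following property. For each target for which $U$ is $R^{-A}$-light, one of them is within $O(R/K)$ of $(\theta_a)_{a\in U}$.

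*Proof.* Use $\eta=R^{-A}$, $h=1$, $d=\Lambda$ and $\lambda=\sqrt d/R$. Apply Lemma 6.2 with $\epsilon_1=e^{-Cd}$, so that $\dim V=e^{O(d)}$. By Lemmas 6.4 and 5.1, it suffices to approximate $\bar z=\mathbb E_*m\omega$.

Suppose the current guess $z'$ has entries $O(\eta)$ and satisfies $R/K\le|\bar z-z'|\lesssim R$. Let $v$ be the unit vector along $\bar z-z'$. We will find a unit vector that has constant correlation with $v$.

Let $b_a=\lambda(m_a\omega_a-z_a')v_a$, so that $|b|\lesssim\eta$. By Newton's identities, the elementary symmetric polynomial $e_d$ satisfies
$$\Big|d!\,e_d(b)-\big(\textstyle\sum_ab_a\big)^d\Big|\le\sum_{j=2}^d(Cd|b|)^j\big|\textstyle\sum_ab_a\big|^{d-j}.$$
Since $\mathbb E_*\sum_ab_a\ge\sqrt d/K$, Hölder's inequality gives $\mathbb E_*e_d(b)\ge K^{-d}/(2\sqrt{d!})$.

Regard $\bar\Psi$ as a polynomial in variables $y_a$. Then $\mathbb E_*e_d(b)$ is the value at $y=v$ of the multilinear degree-$d$ part of $\bar\Psi(y)\prod_a(1-\lambda z_a'y_a)$. This operation on $\bar\Psi$ is linear and has norm $e^{O(d)}$.

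A multilinear form of coefficient norm $1$ has a symmetric tensor of Frobenius norm $1/\sqrt{d!}$. So applying the operation to some basis element of $V$ gives a symmetric tensor $T_0$ with $|\langle T_0,v^{\otimes d}\rangle|\ge K_1^{-d}\|T_0\|$, for a constant $K_1$. Guess that element.

Contract $T_0$ successively with independent Gaussian vectors $g$, obtaining $T_1,T_2,\dots$. Let $t=5K_1$, and suppose $\|T_j(v,\cdot)\|<\|T_j\|/t$. With constant probability $\langle g,v\rangle\in[t,t+1]$ and $\|T_{j+1}\|\le4\|T_j\|$. In that case the normalized correlation with the power of $v$ grows by a factor of at least $t/4$.

If this happens $d-1$ times, the last vector has correlation at least $1/K_1$ with $v$. So with probability $e^{-O(d)}$, some $j<d$ has $\|T_j(v,\cdot)\|\ge\|T_j\|/t$. Some eigenvector of the quadratic form $x\mapsto\|T_j(x,\cdot)\|^2$ then has correlation at least $1/t$ with $v$. This form is feasibly computable, since a directional derivative only doubles the width of a branching program.

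Guess $j$, the eigenvector and its sign. Move $z'$ by $R/(Kt)$ in that direction, and clip its entries to $[-C\eta,C\eta]$. The squared distance to $\bar z$ falls by at least $(R/Kt)^2$. Starting from $z'=0$, a constant number of steps suffices. Output all the intermediate guesses. ∎

**Proof of Proposition 3.2.** Use each model of the cover as a reference, and guess $W$.

If $R>L^\kappa$, then $|W|=R^{O(1)}$, and we apply Lemma 7.1 to $W$. Otherwise, guess a set $W_0$ from Lemma 6.3 with $\eta=R^{-A}$. Apply Lemma 7.1 to $W_0$ and Lemma 7.2 to $W\setminus W_0$. Outside $W$, keep the reference ranks.

For each target, some resulting vector $\hat r$ has $\sum_a\psi(\beta(\hat r_a-r_a))\lesssim(R/K)^2$. A minimum cost assignment rounds it to a ranking within $O(R/K)$ of the target. Call such a candidate *good*.

It remains to shorten the list, separately for each value of $\phi$. By Lemma 2.3, $\operatorname{dist}_\phi$ is equivalent to the distance between the means of $Y$. Greedily choose a maximal set of candidates whose means are $CR/K$ apart. If it has fewer than $3/w$ members, output it.

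Otherwise take $\lceil3/w\rceil$ of its members, assign fresh samples to the nearest mean, and delete the member that receives the fewest. By subgaussianity a good member receives a fraction at least $w/2$, so it is not deleted. Repeat.

At the end, each good candidate is within $O(R/K)$ of an output. For large $K$ the outputs form an $(R/2)$-cover. ∎

## 8 Recovering the Complete Distribution

In this section $R=O(R_0)$, so $\tilde O$ hides powers of $\Lambda$. An *explicit family of size $T$* is a computable list of at most $T$ objects, each of magnitude at most $T$. We take its combinations with coefficients bounded by $T$.

### 8.1 Tensor powers

**Lemma 8.1.** Let $R\le L^\kappa$, $U\subseteq W$, $|U|\le\eta^{-O(1)}$ and $r=O(\Lambda)$, and fix a constant $C_1$. There is an explicit family of symmetric tensors, of size $\Lambda^{O(\Lambda)}$, with the following property. For every target for which $U$ is $\eta$-light, some combination is within $\Lambda^{-C_1\Lambda}$ of $z(U,h)^{\otimes r}$ in Frobenius norm. Each tensor can be evaluated on given vectors in feasible time.

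*Proof.* Measure a form by the Frobenius norm of its symmetric tensor. This norm is submultiplicative. Let $z=z(U,h)$, and let
$$\Phi(y)=\mathbb E_*\prod_{a\in U}(1+\langle m_a\omega_a,y_a\rangle).$$
Lemma 6.2 with $\lambda=1/R$ approximates the parts of $\Phi$ of degree at most $r$ to any accuracy $\Lambda^{-O(\Lambda)}$. As formal power series, $\Phi(y)=e^{\langle z,y\rangle}N(y)$, where
$$N(y)=\mathbb E_*\exp\Big(\langle\Xi,y\rangle+\sum_{s\ge2}\frac{(-1)^{s-1}}s\sum_a\langle m_a\omega_a,y_a\rangle^s\Big).$$

Put $\gamma=\eta^{1/5}$. For large $A$ and $s\ge2$, the form $\sum_a\langle m_a\omega_a,y_a\rangle^s$ has norm at most $(C\eta)^{s-1}CR\le\gamma^s$. By Lemma 6.4, $|\langle\Xi,\Xi'\rangle|\le\gamma^2$ w.o.p.

The squared norm of an expectation is the expected inner product of two independent copies. Hence the degree-$s$ part of $N$ has norm at most $(C\gamma)^s$ for $s\le r$. The same then holds for $1/N$, with a larger $C$.

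In the identity $e^{\langle z,y\rangle}=\Phi/N$ we may therefore truncate $1/N$ at degree $j=O(\Lambda\log\Lambda/\log(1/\eta))$. There are $\eta^{-O(j)}=\Lambda^{O(\Lambda)}$ monomials of degree at most $j$. Their products of degree $r$ with the basis of $V$ form the family. Polarization evaluates the corresponding tensors. ∎

### 8.2 Likelihood ratios

**Lemma 8.2.** Let $R\le L^\kappa$ and $\epsilon_2=e^{-O(\Lambda)}$, and let $P_0$ be the reference. One can construct feasibly many functions, feasibly computable and of feasible $L^2(P_0)$ norm, with the following property. For every target center $\pi$ with $\max_a|\theta_a|\le1/25$, some combination with feasible coefficients is within $\epsilon_2$ of $\mathcal M(\phi,\pi)/P_0$ in $L^2(P_0)$.

*Proof.* All probabilities refer to $P_0$. By Lemma 2.2, $\rho_a\le1/12$ and $|\rho|^2=O(\Lambda)$.

**Truncating the degree.** Let $S_t$ be the set of items remaining before step $t$ of the top-down process. Let $x_t(a)$ be the conditional probability that $\sigma_t=a$. For a function $g(a,t,S)$ define
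$$\ell_t(g)=\sum_ag(a,t,S_t)\big(\mathbf 1[\sigma_t=a]-x_t(a)\big).$$
Let $\gamma(a,t,S)=\phi^{\sum_{b\in S}s_{ab}}-1$. Then $1+\gamma$ is the likelihood ratio of one step, so $\ell_t(\gamma)=\gamma(\sigma_t,t,S_t)$. Hence
$$\mathcal M(\phi,\pi)/P_0=\prod_t(1+\ell_t(\gamma))=\sum_rE_r,$$
where $E_r$ is the $r$-th elementary symmetric polynomial in the $\ell_t(\gamma)$.

Since $|\gamma|\le2\rho_a\le1/6$, for complex $|\tau|=2$ we have
$$\mathbb E\big[|1+\tau\ell_t(\gamma)|^2e^{-100\rho_{\sigma_t}^2}\,\big|\,S_t\big]\le1 .$$
Multiplying over $t$ and averaging over $\tau$ gives $\sum_r4^r\|E_r\|_2^2\le e^{100|\rho|^2}$. So it suffices to approximate $E_r$ for $r\le d=O(\Lambda)$.

**A norm bound.** By (F3) and Markov's inequality, w.o.p. all $a,t$ satisfy
$$x_t(a)\le\bar x_t(a):=C\max\Big(\beta,\frac1{n-t+1}\Big)\mathbf 1\big[|t-r_a^0|\le L\Lambda^4\big]+\frac1n .$$
Note that $\sum_t\bar x_t(a)=\tilde O(1)$.

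Let $\bar p_t(r)=1-p_{t-1}(r)$, which is $\beta$-Lipschitz in $r$. Below we use sums $\sum_bs_{ab}(\mathbf 1[b\in S_t]-\bar p_t(r_b^0))$ over $O(\log\Lambda)$ index sets for each $a$. By Lemma 2.1, w.o.p. each is at most $\Lambda^4$ times the square root of its number of nonzero terms.

Call $(t,S)$ *good* if all these bounds hold, and put $\|g\|^2=\sum_a\max_{\text{good }(t,S)}g(a,t,S)^2$. For the analysis we may set $\ell_t=0$ at steps that are not good.

Suppose that $\xi_{j,t}$, for $j\le r$, are vector martingale differences. Suppose their conditional covariances are bounded by deterministic matrices whose sum over $t$ is at most $N_j^2I$. By induction on $r$, every tensor $T$ satisfies
$$\Big\|\sum_{t_1<\dots<t_r}\langle T,\xi_{1,t_1}\otimes\dots\otimes\xi_{r,t_r}\rangle\Big\|_2\le\|T\|\prod_jN_j.\tag{8}$$
The vector $(\mathbf 1[\sigma_t=a]-x_t(a))_a$ has conditional covariance at most $\operatorname{diag}(\bar x_t)$. So (8) applies to $\ell_t(g)$ with $N=\tilde O(\|g\|)$.

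Color the times at random with $r$ colors, and let $M_j(g)$ be the sum of $\ell_t(g)$ over the times of color $j$. Then $E_r$ is the mean, over colorings, of $\frac{r^r}{r!}\prod_{j\le r}M_j(\gamma)$. Each product is a sum of $r!$ expressions of the form (8), so it has norm $\Lambda^{O(\Lambda)}$. An average over $\Lambda^{O(\Lambda)}$ random colorings therefore suffices. It remains to approximate one such product.

**Splitting $\gamma$.** Put $\eta_j=R^{-A2^j}$. Let $J$ be the first index with $\eta_J\le L^{-\kappa_1}$. Here $\kappa_1\le1/8$ is a small constant and $\kappa\le\kappa_1/A$, so $\eta_J\ge L^{-2\kappa_1}$.

Guess $W$ and, by Lemma 6.3, sets $W_0\subseteq\dots\subseteq W_J\subseteq W$ with $|W_j|\le\eta_j^{-O(1)}$ and $|\theta_a|\le\eta_j$ outside $W_j$. We choose $\kappa_1$ so that $|W_J|\le L^{1/8}$. There are $\Lambda^{O(\Lambda)}$ guesses, because $J=O(\log\Lambda)$.

With $W_{J+1}=W$, the set $U_j=W_{j+1}\setminus W_j$ is $\eta_j$-light and has size $\eta_j^{-O(1)}$. Let $h_j=1/\eta_j$ and $h_{-1}=1$. For $0\le j\le J$ define
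$$g_j=-\mathbf 1[a\in U_j]\,\theta_a\,\bar p_t(r_a^0),$$
$$g_j'=-\mathbf 1[a\in U_J]\,\beta\sum_{\substack{b\in U_J\\ h_{j-1}\le|r_a^0-r_b^0|<h_j}}s_{ab}\big(\mathbf 1[b\in S]-\bar p_t(r_b^0)\big).$$
These are known linear functions of $z(U_j,1)$ and $z(U_J,h_j)$, respectively. The associated vector martingales have $N=\tilde O(1)$ and $N=\tilde O(h_j)$ in (8). Also $\|g_j\|=\tilde O(1)$. By Lemma 2.2(a), only $O(R^2/(\beta^2h_{j-1}))$ pairs occur in $g'_j$, so $\|g_j'\|=\tilde O(h_{j-1}^{-1/2})$.

We claim that for every $j\ge0$, the remainder $\gamma-\sum_{l\le J}(g_l+g_l')$ is within $\tilde O(\sqrt{\eta_j})$ of a combination from an explicit family of size $\eta_j^{-O(1)}$.

To see this, define
$$I(a,r_a,t)=\beta\sum_r\big(\mathbf 1[r<r_a]-\mathbf 1[r<r_a^0]\big)\bar p_t(r).$$
By Lemma 2.2(b), $\log(1+\gamma)=-I+O(L^{-1/4})$ on good pairs.

*Case $j\le J$.* For $a\in W_j$, the remainder is within $O(L^{-1/4})$ of a known function of $(a,\theta_a,t)$ that is $O(1)$-Lipschitz in $\theta_a$. Rounding $\theta_a$ to accuracy $\eta_j/|W_j|$ gives the family. The error on $W_j$ is $O(L^{-3/16}+\eta_j)=O(\sqrt{\eta_j})$.

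For $a\notin W_j$,
$$\gamma=-\theta_a\bar p_t(r_a^0)-\beta\sum_bs_{ab}\big(\mathbf 1[b\in S]-\bar p_t(r_b^0)\big)+O(\iota_a+\rho_a^2).$$
The last term has norm $\tilde O(\sqrt{\eta_j})$. The pairs missing from the $g'_l$ either touch $W_J$ or have reference ranks at least $h_J$ apart. There are $\tilde O(|W_J|/\beta+\eta_J/\beta^2)$ of them, so they contribute $\tilde O(\sqrt{\eta_J})$.

*Case $j>J$.* Write $1+\gamma=e^{-I}\exp(I+\log\phi\cdot\sum_{b\in S}s_{ab})$. The exponent is $O(L^{-1/4})$. Expand the exponential to degree $l=O(\log(1/\eta_j)/\log L)$.

This uses functions supported on one item of $W$, of the form $e^{-I}I^{l'}\prod_{b\in T}\mathbf 1[b\in S]$. Here $T\subseteq W$, $l'+|T|\le l$, and $r_a$ has $O(L)$ possible values. Add the $O(|W|^2)$ functions from which the constant term, the $g_l$ and the $g'_l$ are built. The total is $L^{O(l)}=\eta_j^{-O(1)}$. This proves the claim.

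**Counting.** Take differences of consecutive approximations, until $\eta_j\le\Lambda^{-C\Lambda}$ for a large $C$. This writes $\gamma$ as a sum of $O(\log\Lambda)$ pieces, plus an error that can be ignored by (8). Each piece has a *price* $\Theta\ge1$ such that its norm is $\tilde O(1/\Theta)$ and one of the following holds:

- it is a combination from an explicit family of size $(\Lambda\Theta)^{O(1)}$;
- it is a known linear function of some $z(U,h)$, with $N=(\Lambda\Theta)^{O(1)}$ in (8).

Expand $\prod_{j\le r}M_j(\gamma)$ by choosing one piece in each factor. By (8), we may discard the terms whose prices multiply to more than $\Lambda^{C'\Lambda}$.

In a remaining term, the pieces of the first kind expand into $\Lambda^{O(\Lambda)}$ known products. The pieces of the second kind enter through $O(\log\Lambda)$ tensor powers $z(U,h)^{\otimes r'}$. Replace these using Lemma 8.1. By (8), errors are amplified by at most $\Lambda^{O(\Lambda)}$, which a large $C_1$ offsets.

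This leaves $(\Lambda^{O(\Lambda)})^{O(\log\Lambda)}$ known functions, with feasible coefficients. Their norms are feasible by (8), whether or not the guesses were correct, since $\bar x_t$ depends only on the reference. ∎

### 8.3 Proof of Proposition 3.3

Use each model $P_0=\mathcal M(\phi,\pi_0)$ of the cover $\mathcal L$ as a reference, and guess $W$.

Suppose first that $\phi\le2/3$. Then $|W|=\Lambda^{O(1)}$, and a target has $O(\Lambda)$ inverted pairs. So we can enumerate $\Lambda^{O(\Lambda)}$ rankings that include its center. Let $\mathcal L'$ consist of $\mathcal L$ and all the models obtained in this way. Let $q$ be the average of the uniform mixtures over $\mathcal L$ and over $\mathcal L'$.

For such a target, $P_i\le2\mathcal M(\hat\phi_i,\pi_i)\le4|\mathcal L'|q$. For each enumerated $\pi$, add the functions $\mathcal M(\phi',\pi)/q$ to the dictionary, with $\phi'$ on a grid of spacing $\Lambda^{-O(\Lambda)}$ in $[\phi-n^{-20},\phi]$. By (F1), one of them is within $\epsilon$ of $P_i/q$ in $L^2(q)$.

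Now let $\phi>2/3$, and let $\pi$ be a target center. The function $H=\log(\mathcal M(\phi,\pi)/P_0)$ is a sum of terms $\pm\log\phi$ over the inverted pairs. Pairs touching an item with $\rho_a>c$ contribute $O(R^2)$ deterministically. The sum over the other pairs has mean $O(R^2)$, by (F2) and Lemma 2.2(a), and Lemma 2.1 applies to it. Therefore
$$\mathbb E_{P_0}e^{8|H|}\le e^{O(\Lambda)}.\tag{9}$$

Since $q\ge e^{-O(\Lambda)}P_0$, this bounds $\|P_i/q\|_{L^4(q)}$. It also suffices to approximate $P_i/P_0$ in $L^2(P_0)$ to accuracy $e^{-C\Lambda}$, and then multiply the functions by $P_0/q$. Changing $\phi$ by $x\le n^{-20}$ changes probabilities by a factor $1+O(n^2x)$. So we may guess $\phi_i$ on a grid of spacing $e^{-O(\Lambda)}$, use the guess as $\phi$, and approximate $e^H$.

If $L=\Lambda^{O(1)}$, then $|W|=\Lambda^{O(1)}$. The Taylor remainder of $e^H$ at degree $d$ is at most $2^{-d}e^{2|H|}$. By (9), the $\Lambda^{O(\Lambda)}$ monomials of degree $O(\Lambda)$ in the comparisons within $W$ suffice.

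Otherwise $R\le L^\kappa$ for every radius $R=O(R_0)$ that we use. Only $O(\Lambda)$ items have $|\theta_a|>1/100$. By Lemma 6.3 they lie in a guessed set of size $\Lambda^{O(1)}$. Guess these items, and guess their $\theta_a$ to within $1/100$. Sort all items by the corrected ranks, obtaining a ranking $\pi_1$.

Sorting minimizes both the $\ell_2$ and the $\ell_\infty$ distance to the corrected ranks. So, relative to $\pi_1$, the target has distance $O(R_0)$ and $\max_a|\theta_a|\le1/25$. Apply Lemma 8.2 with reference $P_1=\mathcal M(\phi,\pi_1)$.

Multiply the resulting functions by $(P_1/P_0)\mathbf 1[P_1\le KP_0]$. Where the indicator is $1$, the squared error in $L^2(P_0)$ is at most $K\epsilon_2^2$. Elsewhere it is at most $e^{O(\Lambda)}K^{-1/2}$, by (9), Cauchy–Schwarz and Markov's inequality. Choose $K=e^{O(\Lambda)}$ and then $\epsilon_2$.

Each $P_i/q$ is now within $\epsilon$ of a combination of the dictionary. Hence so is $p/q$. ∎

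## 9 Wrapping up the Proof

**Proof of Theorem 3.1.** Applying Proposition 3.2 $O(\log n)$ times gives a $2R_0$-cover. Apply Proposition 3.3 to it.

Set all the $F_j$ to zero wherever one of them exceeds a large feasible threshold in absolute value. By Markov's inequality and the bound on $\|p/q\|_{L^4(q)}$, this increases the approximation error by at most $\epsilon$.

For a combination $g$ of the truncated functions,
$$\|g-p/q\|^2_{L^2(q)}=\mathbb E_qg^2-2\,\mathbb E_pg+\text{const}.$$
The functions and the coefficients are bounded by feasible quantities. So feasibly many samples from $p$ and $q$ estimate this convex quadratic uniformly to within $\epsilon^2$. Its empirical minimizer $\hat g$ satisfies
$$\|p-\hat gq\|_1\le\|p/q-\hat g\|_{L^2(q)}=O(\epsilon).$$

Output $\hat p\propto\max(\hat g,0)\,q$. It is within $O(\epsilon)$ of $p$, and it can be sampled by rejection from $q$. Rescaling $\epsilon$ by a constant completes the proof. ∎

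## 10 Conclusions and Future Directions

Learning the distribution of a Mallows mixture is much easier than learning its central rankings, and it needs no separation, smoothing or restriction on the noise. Two questions remain. Can the exponent be made constant? We lose one factor of $\log\Lambda$ to polynomials of degree $\Lambda$ in $\mathrm{poly}(\Lambda)$ variables, and another to the number of scales. Can the dependence on $1/w$ be replaced by a dependence on $k$? Our filter needs an approximate center for every component, however light.
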